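# Array Gain and Queueing Stability of Single-Stream Interference Alignment with Solution Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the TDD network of Deghel, Assaad, Debbah and Ephremides, interference alignment (IA) serves many pairs at once with unit mean beamforming gain. TDMA with singular value decomposition (SVD) precoding serves one pair, but can offer a gain proportional to the array size. We ask whether this choice is forced. We consider single-stream IA over i.i.d. Rayleigh channels at the largest feasible load, $M=N_t+N_r-1$ pairs, where only finitely many solutions remain. Let $\Gamma=(M-1)\,h\big(\frac{N_r-1}{M-1}\big)$, with $h$ the binary entropy in nats. As both arrays grow, we prove that the average gain of the best solution lies between $0.889\,\Gamma$ and $(1+o(1))\Gamma$ with probability tending to one. The upper value is attained when one array is at least 16 times the other. For square arrays, the best solution is asymptotically between 4.60 and 5.11 dB below interference-free SVD beamforming. We then give explicit conditions on the SINR threshold and the backhaul under which selecting the solution stabilizes, asymptotically, the whole region that the probing cost allows. These are existence results, and we give no efficient selection algorithm.

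## I. Introduction

Interference alignment [2] lets many transmitter-receiver pairs share a channel by confining the interference at each receiver to a subspace. With $N_t$ transmit antennas, $N_r$ receive antennas and one stream per pair, up to $M=N_t+N_r-1$ pairs can be aligned [3], [4]. The alignment equations involve only the cross channels. Performance analyses therefore commonly take the filters to be independent of the direct channels, which makes each direct gain exponential with mean one, however large the arrays are.

In [1], Deghel et al. place IA in a queueing system in which probing $L$ pairs uses a fraction $L\theta$ of the slot, and a stream succeeds when its SINR reaches a threshold. They characterize the stability region with unlimited backhaul (the perfect case) and with quantized channel state information (CSI). They also compare IA with TDMA-SVD and propose to switch between the two. This comparison raises a question. Must a network that aligns give up the array gain of SVD, and is the perfect-case region the largest that IA can stabilize?

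At full load the filters have no free parameter, so the only freedom is the choice among finitely many solutions. In [5], González, Beltrán and Santamaría count these solutions and determine their growth rate. In [6], the best aligned solution is identified as the optimal linear design at high SNR. The closest work is that of Schmidt, Utschick and Honig [7], who approximate the rate offset of the best of many solutions by treating them as independent draws. A count alone cannot give a lower bound on the gain, because the solutions could be clustered. We know of no earlier proof that the gain at full load grows with the number of antennas.

In this paper, we bound the clustering of the solutions and deduce the best gain. We determine it to within 0.51 dB for every antenna ratio, and to first order when the ratio is at least 16. For square arrays it is linear in the number of antennas and is about one third of the SVD gain. We then derive the consequences for stability. All results concern one stream per pair and large arrays.

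Several tools come from other fields.

- The pair correlation formula is that of [8], and its use in a second moment argument follows the spirit of [9].
- Lemma 2 adapts the entropy proof of Brégman's theorem [10], which was applied to cycle counts in [11].
- The exponent $\rho/(1+\rho)$ in Lemma 4 is familiar from the noise conditioning of [12].
- The interpolation in Theorem 2 is a form of the area identity of Zadik [13].

Section II sets out the model, and Section III studies the solution set. Section IV derives the gains, and Section V treats stability. Section VI evaluates the constants, and Section VII concludes.

*Notation:* We write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^H\mathbf Y)$, summed over components for tuples of matrices, and $\|\cdot\|$ for the associated norm. The spectral norm is $\|\cdot\|_{\rm op}$, and $y_+=\max(y,0)$. The letter $C$ denotes absolute constants. All limits are taken as $\min(N_t,N_r)\to\infty$.

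## II. System Model

We use the model of [1] with $d=1$, $N_t,N_r\ge2$ and $N\le M$ pairs. The $N_r\times N_t$ channels $\mathbf H_{ki}$ have i.i.d. $\mathcal{CN}(0,1)$ entries and are independent across links and slots. The received power scale of link $(k,i)$ is $\alpha_{ki}$, and the noise variance is $\sigma^2$. Put
$$m=N_r-1,\quad n=N_t-1,\quad D=m+n=M-1,\quad p=\frac mD,\quad \bar p=\frac nD,\quad \Gamma=D\,h(p).$$
We call the arrays *unbalanced* if $\max(N_t,N_r)\ge16\min(N_t,N_r)$, and we define
$$\Gamma_0=\begin{cases}\Gamma,&\text{for unbalanced arrays},\\ \Gamma/(2\ln2),&\text{otherwise}.\end{cases}$$
With $l=\min(m,n)\le D/2$ we have $\Gamma\ge l\ln(D/l)$. Hence $\ln M=o(\Gamma)$, whatever the antenna ratio.

### A. Alignment Solutions and Their Gains

Let $\mathcal L$ be a set of $L$ active pairs. An *IA solution* is a tuple $x=(\mathbf u_k,\mathbf v_k)_{k\in\mathcal L}$ of unit vectors, each taken up to phase, such that
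$$\mathbf u_k^T\mathbf H_{ki}\mathbf v_i=0,\qquad k\ne i. \tag{1}$$
The conjugation of the combiner is absorbed into $\mathbf u_k$. We denote the solution set by $\mathcal Z$ and define
$$g_k(x)=|\mathbf u_k^T\mathbf H_{kk}\mathbf v_k|^2,\qquad G_L=\max_{x\in\mathcal Z}\frac1L\sum_{k\in\mathcal L}g_k(x).$$
A *selection rule* picks $x\in\mathcal Z$ from the channels of the active pairs, possibly using shared randomness. It requires no additional probing.

### B. Rates, Probing Cost and Stability

The scheduler chooses $\mathcal L$ before the channels are known. An active pair is offered $(1-L\theta)R$ bits if its SINR is at least $\tau$, and nothing otherwise, where $N\theta<1$. In the perfect case, pair $k$ therefore succeeds exactly when
$$g_k\ge t_k:=\sigma^2\tau/\alpha_{kk}.$$
Arrivals are bounded and i.i.d. in time, and stability means strong stability. For a fixed selection rule, Max-Weight stabilizes the interior of the set of vectors dominated by convex combinations of the mean rate vectors [1, Lemma 1], [14].

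Let $\Lambda_0$ be the set of nonnegative vectors dominated by a point of the convex hull
$$\mathcal{CH}\{(1-|\mathcal L|\theta)R\,\mathbf 1_{\mathcal L}:\ \mathcal L\subseteq\{1,\dots,N\}\}.$$
This is the region of a network that pays for probing but never suffers an outage, so no policy can exceed it. If all $t_k$ equal $t_0$, the perfect-case region of [1] is $\Lambda_{\rm P}=e^{-t_0}\Lambda_0$.

## III. Geometry of the Alignment Solutions

The equations (1) are submersive in the channels. By Sard's theorem, they almost surely meet transversally in $(\mathbb P^m\times\mathbb P^n)^L$. Thus $\mathcal Z$ has pure dimension $L(M-L)$. By the multihomogeneous Bézout theorem, its multidegrees are the coefficients of
$$\prod_{k\ne i}(\xi_k+\eta_i)\quad\text{modulo all }\xi_k^{m+1},\ \eta_i^{n+1}.\tag{2}$$

In this section $L=M$. There are $E=MD$ cross links, and $|\mathcal Z|$ is almost surely a constant $\nu$. Let $\mathbf A$ be the $E\times E$ zero-one matrix with one row per cross link, $m$ columns per receiver and $n$ columns per transmitter. An entry is one when its column belongs to an endpoint of the link. Every row and column sum equals $D$.

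The first lemma puts the known count [3], [5] in the form that we need.

**Lemma 1.** *We have $\operatorname{per}\mathbf A=\nu\,(m!\,n!)^M\ge(D/e)^E$ and $(4M)^{-M}e^{M\Gamma}\le\nu\le e^{M\Gamma}$.*

*Proof.* By (2), $\nu$ counts the assignments of each link to one of its endpoints in which every receiver gets $m$ links and every transmitter gets $n$. This gives the identity, and also $\nu\le\binom Dm^M\le e^{M\Gamma}$.

The van der Waerden permanent inequality [15] gives $\operatorname{per}\mathbf A\ge D^EE!/E^E\ge(D/e)^E$. The lower bound on $\nu$ now follows from $l!\le e\sqrt l\,(l/e)^l$ and $e^2\sqrt{mn}\le4M$. ∎

**Lemma 2.** *Let $\mathbf J$ be obtained by replacing the ones of $\mathbf A$ with independent $\mathcal{CN}(0,1)$ variables. Then*
$$\mathbb E|\det\mathbf J|^4\le(eM^{3/2})^M(\operatorname{per}\mathbf A)^2.$$

*Proof.* Expand $(\det\mathbf J)^2$ and its conjugate over pairs of permutations supported by $\mathbf A$. A term has nonzero mean only if the two pairs use the same multiset of entries. The union of a pair $(\omega_0,\omega)$ consists of doubled entries and alternating cycles. A doubled entry has fourth moment 2, and an alternating cycle can be split in two ways. Hence
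$$\mathbb E|\det\mathbf J|^4\le\sum_{\omega_0}\sum_\omega2^{\operatorname{cyc}(\omega_0^{-1}\omega)},$$
where $\operatorname{cyc}$ counts cycles, including fixed points.

Fix $\omega_0$ and relabel the columns so that it is the identity. Let $S$ be the inner sum, and draw $\omega$ with probability $2^{\operatorname{cyc}(\omega)}/S$. Then $\ln S$ equals the entropy of $\omega$ plus $\ln2\cdot\mathbb E\operatorname{cyc}(\omega)$.

Reveal the values $\omega(r)$ in an independent, uniformly random order of the rows. When row $r$ is reached, let $U_r$ be the number of its $D$ admissible columns that are still unused. At most one of them closes a cycle. The conditional entropy of $\omega(r)$, plus $\ln2$ times the conditional probability of closing a cycle, is therefore at most $\ln(U_r+1)$.

Each cycle is closed exactly once. For fixed $\omega$, the admissible columns of $r$ are used by $D$ distinct rows, one of which is $r$, so $U_r$ is uniform on $\{1,\dots,D\}$. Summing over the rows gives $\ln S\le(E/D)\ln (D+1)!=M\ln M!$. Finally, $(M!)^M\le(eM^{3/2})^M(D/e)^E$, and Lemma 1 applies. ∎

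For two tuples $x,x'$, define the overlaps
$$a_k=|\mathbf u_k^H\mathbf u_k'|^2,\qquad b_k=|\mathbf v_k^H\mathbf v_k'|^2,\qquad\rho_k=\sqrt{a_kb_k}.$$
The number $\rho_k$ is the modulus of the correlation between the direct coefficients of pair $k$ under $x$ and $x'$. With $c=4p\bar p$, put
$$\phi(a,b)=\ln\frac{1-ab}{(1-a)^p(1-b)^{\bar p}},\qquad \psi(\rho)=\int_0^\rho\frac{c\,dy}{y+\sqrt{c+(1-c)y^2}},$$
$$\Phi(x,x')=\sum_{k\ne i}\phi(a_k,b_i),\qquad\Psi(x,x')=D\sum_k\psi(\rho_k).$$

**Lemma 3.** *The following statements hold.*

1. *We have $\psi(1)=h(p)$. Moreover, $\Phi\ge\Psi$ whenever all $a_k,b_k<1$.*
2. *For $0\le\rho\le1$, we have $D\psi(\rho)\ge\Gamma\log_2(1+\rho)$.*
3. *For $0\le\rho\le1$, we have $D\psi(\rho)\ge2\Gamma_0\rho/(1+\rho)$.*

*Proof.* See the Appendix. ∎

We can now show that strongly correlated pairs of solutions are rare.

**Proposition 1.** *With probability at least $1-2e^{-M}$ over the cross channels,*
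$$\frac1{\nu^2}\sum_{x,x'\in\mathcal Z}e^{\Psi(x,x')}\le M^{CM}.\tag{3}$$

*Proof.* We first bound the pair density. We then exclude two kinds of degenerate pairs, and integrate over the remaining ones.

**Step 1.** Fix $x$ and choose orthonormal bases that begin with its vectors. In the chart $\mathbf u_k\propto(1,\mathbf y_k)$, $\mathbf v_i\propto(1,\mathbf z_i)$, equation $(k,i)$ reads
$$H^{00}_{ki}+\mathbf y_k^T\mathbf H^{10}_{ki}+\mathbf H^{01}_{ki}\mathbf z_i+\mathbf y_k^T\mathbf H^{11}_{ki}\mathbf z_i=0.\tag{4}$$
The Jacobian $\mathbf J(x)$ at the origin has the law in Lemma 2. It is independent of the blocks $H^{00}$ and $\mathbf H^{11}$.

The space of tuples has volume $\pi^E(m!\,n!)^{-M}$. By the Kac–Rice formula [8], the intensities of solutions and of pairs of solutions, relative to the uniform probability measures, are
$$\frac{\mathbb E\{|\det\mathbf J(x)|^2\mid x\in\mathcal Z\}}{(m!\,n!)^M},\qquad
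\frac{\mathbb E\{|\det\mathbf J(x)\det\mathbf J(x')|^2\mid x,x'\in\mathcal Z\}}{(m!\,n!)^{2M}\prod_{k\ne i}(1-a_kb_i)}.\tag{5}$$
The second formula applies where all $a_k,b_k<1$. To count only solutions with a given property, one inserts its indicator in the first expectation.

Conditioning on $x,x'\in\mathcal Z$ replaces the Gaussian vector $\mathbf H$ by its orthogonal projection $\Pi\mathbf H$ on a complex subspace. Every holomorphic polynomial $f$ satisfies $f(\Pi\mathbf H)=\mathbb E\{f(\mathbf H)\mid\Pi\mathbf H\}$, by circular symmetry. By Jensen's inequality, conditioning therefore does not increase $\mathbb E|\det\mathbf J(x)|^4$. The Cauchy–Schwarz inequality and Lemma 2 then bound the pair intensity by
$$(eM^{3/2})^M\,\nu^2\prod_{k\ne i}(1-a_kb_i)^{-1}.\tag{6}$$

**Step 2.** We show that, almost surely, distinct solutions have all $a_k,b_k<1$. Let $\mathcal T$ be a nonempty proper subset of the $2M$ nodes. Pairs of tuples that agree exactly on $\mathcal T$ form a variety of dimension $2E-w$, where
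$$w=\sum_{k\ne i}\big(p\,\mathbb 1\{\text{receiver }k\in\mathcal T\}+\bar p\,\mathbb 1\{\text{transmitter }i\in\mathcal T\}\big).$$
Such a pair imposes $2E-w'$ independent linear conditions on the channels, where $w'$ counts the links with both endpoints in $\mathcal T$. Since $M\ge3$, the graph of cross links is connected, so $w>w'$. The channels that admit such a pair of solutions thus lie in a proper subvariety.

**Step 3.** Let $\delta=e^{-M^3}$. Call a solution *crowded* if another solution has all $\|\mathbf y_k\|,\|\mathbf z_i\|\le\delta$ in its chart. By (4), the least singular value of $\mathbf J$ at a crowded solution is at most $\delta\beta$, where $\beta^2=\sum_{k\ne i}\|\mathbf H^{11}_{ki}\|^2$. Hence $|\det\mathbf J|^2\le\delta^2\beta^2\|\mathbf J\|^{2E-2}$.

We have $\mathbb E\beta^2\le M^4$. Since $\|\mathbf J\|^2$ is a Gamma variable of shape $ED$, we also have $\mathbb E\|\mathbf J\|^{2E-2}\le M^{3E-3}$. By (5), the expected number of crowded solutions is at most $\delta^2M^{3M^2}\le e^{-M}$.

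**Step 4.** Put $s_k=-\ln(1-a_k)$ and $s_i'=-\ln(1-b_i)$. Let $\mathcal O$ be the set of pairs for which these $2M$ numbers are finite and at least one of them is at most $3M^3$. In the chart, $a_k=(1+\|\mathbf y_k\|^2)^{-1}$, and similarly for $b_i$. So if no solution is crowded, every pair of distinct solutions lies in $\mathcal O$.

For independent uniform tuples, the $s_k$ and $s_i'$ are independent exponential variables of rates $m$ and $n$. Their joint density, multiplied by the product in (6), equals $(mn)^Me^{-\Phi}$. Therefore
$$\mathbb E\sum_{(x,x')\in\mathcal Z^2\cap\mathcal O}e^{(1-1/M)\Phi}\le M^{CM}\nu^2\int_{\mathcal O}e^{-\Phi/M}\,ds\,ds'.\tag{7}$$
Since $1-ab\ge\max(1-a,1-b)$, we have $\phi(a_k,b_i)\ge|s_k-s_i'|/D$. Keep only the links of a spanning tree rooted at a node whose variable is at most $3M^3$. Integrating from the leaves and summing over the root bounds the integral by $2M\cdot3M^3(2MD)^{2M-1}$.

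By Markov's inequality, the sum in (7) is at most $M^{CM}\nu^2$ with probability at least $1-e^{-M}$. Lemma 3 gives $\Psi\le\min(\Phi,M\Gamma)$, so $\Psi\le(1-1/M)\Phi+\Gamma$, where $\Gamma\le M$. Finally, the diagonal terms of (3) sum to $\nu e^{M\Gamma}\le(4M)^M\nu^2$, by Lemma 1. ∎

## IV. Derivation of the Array Gains

### A. An Auxiliary Channel

Fix cross channels for which $|\mathcal Z|=\nu$ and (3) holds. Choose unit representatives of each solution, and let $\mathbf T(x)$ be the tuple with components $\mathbf T_k(x)=\bar{\mathbf u}_k\mathbf v_k^H$. Then
$$g_k(x)=|\langle\mathbf T_k(x),\mathbf H_{kk}\rangle|^2,\qquad|\langle\mathbf T_k(x),\mathbf T_k(x')\rangle|=\rho_k.$$
Draw $x$ uniformly from $\mathcal Z$ and set
$$\mathbf Y=\sqrt t\,\mathbf T(x)+\mathbf W,$$
where $\mathbf W$ is independent of $x$ and has the law of the direct channels. Thus $\mathbf Y$ is a set of direct channels in which a solution of gain about $t$ has been planted. Let $K(t)$ be the relative entropy of the law of $\mathbf Y$ with respect to that of $\mathbf W$. Then $I(x;\mathbf Y)=Mt-K(t)$.

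**Lemma 4.** *For every $t\ge0$,*
$$\frac{K(t)}M\le\max_{0\le\rho\le1}\Big\{\frac{2t\rho}{1+\rho}-D\psi(\rho)\Big\}+4\sqrt t+C\ln M.$$

*Proof.* Let $x'$ be a conditionally independent copy of $x$ given $\mathbf Y$, and let $\mathsf P$ be the law of $(x,x',\mathbf Y)$. Let $\mathsf P_0$ be the law under which $x,x'$ are uniform, $\mathbf Y$ has the law of $\mathbf W$, and all three are independent. The relative entropy of $\mathsf P$ with respect to $\mathsf P_0$ is $K(t)+2I(x;\mathbf Y)=2Mt-K(t)$.

Put $\lambda_k=\sqrt t/(1+\rho_k)$ and
$$f=\Psi(x,x')+\sum_k\Big(2\lambda_k\operatorname{Re}\langle\mathbf T_k(x)+\mathbf T_k(x'),\mathbf Y_k\rangle-\frac{2t}{1+\rho_k}\Big).$$
We have $\|\mathbf T_k(x)+\mathbf T_k(x')\|^2\le2(1+\rho_k)$. Integrating over $\mathbf Y$ and using (3) therefore gives $\mathbb E_{\mathsf P_0}e^f\le M^{CM}$.

Under $\mathsf P$, the roles of $x$ and $x'$ are exchangeable. Also, $\langle\mathbf T_k(x),\mathbf Y_k\rangle-\sqrt t$ is $\mathcal{CN}(0,1)$, and $\lambda_k\le\sqrt t$. Hence
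$$\mathbb E_{\mathsf P}f\ge\sum_k\mathbb E_{\mathsf P}\Big\{D\psi(\rho_k)+\frac{2t}{1+\rho_k}\Big\}-4M\sqrt t.$$
The variational formula for relative entropy gives $\mathbb E_{\mathsf P}f\le2Mt-K(t)+CM\ln M$. Combining the two bounds proves the lemma. ∎

### B. Gain of Each Pair

**Theorem 1.** *For every $L\le M$ there is a selection rule under which each active pair satisfies*
$$\mathbb E\big(\sqrt{\Gamma_0}-\sqrt{g_k}\big)_+^2\le C(\sqrt\Gamma+\ln M).$$
*Consequently, for fixed $0<\epsilon<1$,*
$$\mathbb P\{g_k<(1-\epsilon)\Gamma_0\}\le\frac{C(\sqrt\Gamma+\ln M)}{\epsilon^2\Gamma}\longrightarrow0.\tag{8}$$

*Proof.* First let $L=M$. The rule minimizes $\sum_k(\sqrt{\Gamma_0}-\sqrt{g_k(x)})_+^2$ over $\mathcal Z$ and breaks ties uniformly.

Suppose that (3) holds, and take $t=\Gamma_0$. Lemmas 3 and 4 give $K(\Gamma_0)\le CM(\sqrt\Gamma+\ln M)$. Talagrand's inequality [16], in the complex normalization, bounds the squared quadratic Wasserstein distance to the standard Gaussian law by the relative entropy. We can thus couple $(x,\mathbf W)$ with the true direct channels so that
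$$\mathbb E\sum_k\|\mathbf H_{kk}-\mathbf Y_k\|^2\le K(\Gamma_0).$$
The planted solution satisfies
$$\sqrt{g_k(x)}\ge\sqrt{\Gamma_0}-|\langle\mathbf T_k(x),\mathbf W_k\rangle|-\|\mathbf H_{kk}-\mathbf Y_k\|.$$
Its expected objective value is therefore at most $2M+2K(\Gamma_0)$, and the minimizer does at least as well.

Cross channels that violate (3) add at most $2e^{-M}M\Gamma_0$ to the expectation. The rule is symmetric in the pairs, so we may divide by $M$.

For $L<M$, add $M-L$ fictitious pairs with simulated Gaussian channels, apply the rule, and discard their filters. Finally, (8) follows from Markov's inequality. ∎

### C. Best Average Gain

We begin with a converse, which also covers loads below $M$.

**Proposition 2.** *For almost all cross channels, the following bounds hold, with expectations and variances taken over the direct channels. We have $\operatorname{Var}\sqrt{G_L}\le1/L$ and $\mathbb E\sqrt{G_M}\le\sqrt\Gamma+1$. For all $L\le M$ and $\delta>0$,*
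$$\mathbb E\sqrt{G_L}\le1+\sqrt{\Gamma+2(M-L+2)\ln(1+1/\delta)}+C\delta\sqrt M.\tag{9}$$

*Proof.* For fixed $x$, the quantity $(\sum_kg_k(x))^{1/2}$ is a 1-Lipschitz function of the direct channels, with mean at most $\sqrt L$. The Gaussian Poincaré inequality gives the variance bound. Gaussian concentration gives, for every finite set $\mathcal F$ of solutions,
$$\mathbb E\max_{x\in\mathcal F}\Big(\sum_kg_k(x)\Big)^{1/2}\le\sqrt L+\sqrt{\ln|\mathcal F|}.\tag{10}$$
For $L=M$, take $\mathcal F=\mathcal Z$ and use Lemma 1.

For (9), let $\mathcal V\subseteq\mathbb C^{L(N_t+N_r)}$ be the closure of the set of tuples of nonzero vectors that satisfy (1). It is a cone of pure dimension $\kappa=L(M-L+2)$. Its degree is the sum of the multidegrees of $\mathcal Z$ [17]. By (2), this sum counts the assignments of links to endpoints with at most $m$ links per receiver and at most $n$ per transmitter. Hence
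$$\deg\mathcal V\le\Big(\sum_{l\le\min(m,n)}\binom Dl\Big)^L\le e^{L\Gamma}.$$

Let $V_\kappa$ be the volume of the unit ball of $\mathbb C^\kappa$. The volume of $\mathcal V$ within distance $r$ of the origin is $(\deg\mathcal V)V_\kappa r^{2\kappa}$. By Lelong's inequality, its volume within distance $r$ of any of its points is at least $V_\kappa r^{2\kappa}$ [18].

The tuples of unit vectors in $\mathcal V$ have norm $\sqrt{2L}$. A maximal $2\delta\sqrt{2L}$-separated set $\mathcal F$ of them therefore has at most $e^{L\Gamma}(1+1/\delta)^{2\kappa}$ elements. Moving a solution to its nearest point of $\mathcal F$ changes $(\sum_kg_k)^{1/2}$ by at most $4\delta\sqrt L\max_k\|\mathbf H_{kk}\|_{\rm op}$. Since $\mathbb E\max_k\|\mathbf H_{kk}\|_{\rm op}\le C\sqrt M$, (10) yields (9). ∎

We now state the main result on the array gain.

**Theorem 2.** *Consider single-stream IA at full load over i.i.d. Rayleigh channels. For every $\epsilon>0$, with probability tending to one as $\min(N_t,N_r)\to\infty$,*
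$$\Big(\frac{\pi^2}{16\ln2}-\epsilon\Big)\Gamma\le G_M\le(1+\epsilon)\Gamma,\qquad\text{where }\ \frac{\pi^2}{16\ln2}=0.8899\ldots$$
*For unbalanced arrays, $G_M/\Gamma\to1$ in probability.*

*Proof.* Proposition 2 gives the upper bound. For unbalanced arrays, (8) shows that all but a vanishing fraction of the pairs have gain at least $(1-\epsilon)\Gamma$, with probability tending to one. This gives the last claim.

For the general lower bound, fix cross channels satisfying (3) and put $\Gamma_2=\Gamma/\ln2$. In view of the variance bound, it suffices to show that $\mathbb E\sqrt{G_M}\ge(\pi/4-o(1))\sqrt{\Gamma_2}$.

**Step 1.** In the auxiliary channel, let
$$r(t)=\frac1M\mathbb E\big\|\mathbb E\{\mathbf T(x)\mid\mathbf Y\}\big\|^2\in[0,1].$$
The I-MMSE identity [19] states that $\frac d{dt}I(x;\mathbf Y)=M(1-r(t))$. Hence $K'(t)=Mr(t)$.

Put $r_0(y)=(2-1/y)_+$. For $0\le y\le1$,
$$\max_{0\le\rho\le1}\Big\{\frac{2y\rho}{1+\rho}-\ln(1+\rho)\Big\}=\int_0^yr_0(s)\,ds,$$
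the maximum being attained at $\rho=(2y-1)_+$. Lemma 4 and part 2 of Lemma 3 thus give
$$\int_0^y\big(r(\Gamma_2s)-r_0(s)\big)\,ds\le\varepsilon_0:=\frac{4\sqrt{\Gamma_2}+C\ln M}{\Gamma_2}\longrightarrow0.\tag{11}$$

**Step 2.** Define the convex function
$$S(\beta)=\frac1M\mathbb E\max_{x'\in\mathcal Z}\operatorname{Re}\langle\mathbf T(x'),\beta\mathbf T(x)+\mathbf W\rangle.$$
Then $S(\beta)\ge\beta$ and $S(0)\le\mathbb E\sqrt{G_M}$. Let $\hat x$ be a maximizer, chosen as a function of $\mathbf Y=\beta\mathbf T(x)+\mathbf W$. The number $\frac1M\mathbb E\operatorname{Re}\langle\mathbf T(\hat x),\mathbf T(x)\rangle$ is a subgradient of $S$ at $\beta$. By conditioning on $\mathbf Y$ and applying the Cauchy–Schwarz inequality, it is at most $\sqrt{r(\beta^2)}$. Integrating from $0$ to $\sqrt{\Gamma_2}$ gives
$$S(0)\ge\sqrt{\Gamma_2}\Big(1-\frac12\int_0^1\sqrt{r(\Gamma_2y)/y}\;dy\Big).\tag{12}$$

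**Step 3.** Let $w_0=\varepsilon_0^{-1/2}$ and $w(y)=\min\{w_0,(2y-1)_+^{-1/2}\}$. Note that
$$\int_{1/2}^1\frac{\sqrt{2y-1}}y\,dy=2-\frac\pi2.$$
The function $w$ is nonincreasing and at most $w_0$. Integrating (11) over its superlevel sets therefore gives
$$\int_0^1w(y)\,r(\Gamma_2y)\,dy\le\int_0^1w(y)r_0(y)\,dy+w_0\varepsilon_0\le2-\frac\pi2+o(1).$$
Since $1/w(y)\le1/w_0+\sqrt{(2y-1)_+}$, we also have
$$\int_{1/w_0}^1\frac{dy}{y\,w(y)}\le2-\frac\pi2+\frac{\ln w_0}{w_0}.$$
Now use $r\le1$ on $[0,1/w_0]$, and $\sqrt{r/y}\le\frac12\big(wr+\frac1{yw}\big)$ on the rest of the interval. The integral in (12) is then at most $2-\pi/2+o(1)$. Hence $S(0)\ge(\pi/4-o(1))\sqrt{\Gamma_2}$. ∎

## V. Stability Analysis

### A. Perfect Case

Let $\Lambda_{\rm sel}$ be the closure of the stability region over all policies that align the scheduled pairs exactly and select a solution. The selection may also depend on the queues and the past. Clearly $\Lambda_{\rm sel}\subseteq\Lambda_0$.

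**Theorem 3.** *Fix $0<\epsilon<1$.*

1. *If $\max_kt_k\le(1-\epsilon)\Gamma_0$, then $(1-o(1))\Lambda_0\subseteq\Lambda_{\rm sel}$, for arbitrary path losses and any $N\le M$. Max-Weight with the rule of Theorem 1 achieves this.*
2. *Suppose that $N=M$, $N\theta\le1/2$, and $N_t/N_r$ stays bounded away from $0$ and $\infty$. If $\min_kt_k\ge(1+\epsilon)\Gamma$, there is a constant $c_0>0$ such that $(1-c_0)\Lambda_0\not\subseteq\Lambda_{\rm sel}$ for all large arrays.*

*Under the assumptions on $N$, $\theta$ and the antenna ratio in part 2, $\Gamma$ is therefore the sharp threshold for unbalanced arrays.*

*Proof.* By (8), every active pair succeeds with probability $1-o(1)$, uniformly over the scheduled sets. This proves part 1.

For part 2, a slot with $L$ active pairs has at most $LG_L/((1+\epsilon)\Gamma)$ successes. Here $\Gamma$ is at least a constant multiple of $M$. Choose first $\delta$ and then $\eta>0$ small enough. Proposition 2 then gives $\mathbb EG_L\le(1+\epsilon/2)\Gamma$ for all $L\ge(1-\eta)N$ and all large arrays.

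On the other hand, $N\theta\le1/2$ implies, for every $L\le N$,
$$N(1-N\theta)-L(1-L\theta)=(N-L)\big(1-(N+L)\theta\big)\ge(1-L/N)^2N(1-N\theta).$$
Whatever set is scheduled, the mean total service in a slot is thus at most
$$\max\Big\{1-\eta^2,\ \frac{1+\epsilon/2}{1+\epsilon}\Big\}\,N(1-N\theta)R.$$
The total arrival rate of a stable system cannot exceed this value, whereas $\Lambda_0$ contains a point with total rate $N(1-N\theta)R$. ∎

### B. Imperfect Case

We adopt the quantization cell model of [1], with an independently and uniformly rotated codebook on each link. Put $Q=N_tN_r-1$. Up to a phase, a channel quantized with $B$ bits is
$$\mathbf H=\|\mathbf H\|\big(\sqrt{1-e_{\rm q}}\,\hat{\mathbf H}+\sqrt{e_{\rm q}}\,\boldsymbol\Xi\big),\qquad e_{\rm q}\le2^{-B/Q}.$$
Here $\|\mathbf H\|$, $e_{\rm q}$ and the isotropic unit-norm matrix $\hat{\mathbf H}$ are independent. Given these, $\boldsymbol\Xi$ is uniform on the unit sphere orthogonal to $\hat{\mathbf H}$. We let each transmitter share its direct channel too, which raises its backhaul use from $(L-1)B$ to $LB$ bits.

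**Theorem 4.** *In this model, fix $\tau>0$ and $\epsilon,\bar e\in(0,1)$. Suppose that $2^{-B/Q}\le\bar e$, that the ratios $\alpha_{ki}/\alpha_{kk}$ are uniformly bounded, and that for every $k$,*
$$\frac\tau{\alpha_{kk}}\Big(\sigma^2+\bar e\sum_{i\ne k}\alpha_{ki}\Big)\le(1-\epsilon)(1-\bar e)\Gamma_0.\tag{13}$$
*Then Max-Weight, with selection based on the quantized CSI, stabilizes the interior of $(1-o(1))\Lambda_0$.*

*Proof.* Using shared randomness, multiply each $\hat{\mathbf H}_{ki}$ by an independent copy of $\|\mathbf H_{ki}\|$. The resulting matrices are independent and standard Gaussian. Apply the rule of Theorem 1 to them.

The ratio of two independent copies of $\|\mathbf H\|$ tends to one in probability. Also, $\mathbb E\{\|\mathbf H_{kk}\|^2|\mathbf u_k^T\boldsymbol\Xi_{kk}\mathbf v_k|^2\}\le1+1/Q$. The true gain of pair $k$ is therefore at least $(1-o(1))(1-\bar e)\Gamma_0$, with probability $1-o(1)$.

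The residual interference at receiver $k$ is at most $\bar e\sum_{i\ne k}\alpha_{ki}X_{ki}$, where $X_{ki}=\|\mathbf H_{ki}\|^2|\mathbf u_k^T\boldsymbol\Xi_{ki}\mathbf v_i|^2$ and the sum runs over the active pairs. Given the quantized channels and the selected solution, the $X_{ki}$ are independent, with mean $1+1/Q$ and bounded variance. After division by $\alpha_{kk}$, this bound has variance $O(\Gamma_0)$, by (13) and the assumption on the path losses.

Chebyshev's inequality and (13) now show that the SINR reaches $\tau$ with probability $1-o(1)$, uniformly in $k$ and $\mathcal L$. ∎

For example, take square arrays, $N=M$, equal path losses and a fixed SNR. Then $\Gamma_0=(N-1)/2$, and any fixed resolution
$$B/Q>\log_2(1+2\tau)$$
satisfies (13) for some $\epsilon>0$ and all large $N$. For $N\theta\le1/2$, the total throughput then grows linearly in $N$.

Without selection, the success probability in [1, Theorem 1] reduces, for $d=1$, to $e^{-t_0}(1+\tau2^{-B/Q})^{-(L-1)}$. At the same resolution, the total throughput then stays bounded.

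### C. Comparison of IA and TDMA-SVD

We give TDMA its strongest single-stream form, with all power on the dominant singular mode. Its gain $\|\mathbf H_{kk}\|_{\rm op}^2$ is at least $g_k(x)$ for every $x$, and its total throughput is at most $(1-\theta)R$.

Take $N=M$, $N\theta\le1/2$ and a common required gain $t_0$ with
$$2\ln N\le t_0\le(1-\epsilon)\Gamma_0.$$
By (8), TDMA-SVD succeeds with probability tending to one. Every point of $\Lambda_{\rm P}$ has total rate at most $(1-\theta)R/N$. So for large arrays, TDMA-SVD covers the entire region of IA without selection, and switching between the two gains nothing.

Selection reverses this conclusion. By Theorem 3, IA alone asymptotically covers the TDMA-SVD region, and its total throughput is larger by a factor of at least $(1-o(1))N/2$.

## VI. Numerical Values

The SVD gain is asymptotic to $(\sqrt{N_t}+\sqrt{N_r})^2$. The table gives the limits of our bounds at full load, as fractions of this gain. The entries are evaluations of the formulas, not simulations. Without selection, each fraction tends to zero.

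| $N_t/N_r$ | Each pair, lower bound (Theorem 1) | Best average, lower bound (Theorem 2) | Best average, upper bound (Theorem 2) |
|---|---|---|---|
| 1 | $1/4$ | $\pi^2/32\approx0.308$ | $(\ln2)/2\approx0.347$ |
| 2 | 0.236 | 0.292 | 0.328 |
| 4 | 0.201 | 0.247 | 0.278 |
| 16 | 0.152 | 0.152 | 0.152 |

## VII. Conclusion

We showed that single-stream IA over large Rayleigh arrays has an array gain of order $\Gamma$ even at full load, and that choosing the solution is enough to collect it. Below an explicit threshold, the probing cost is then the only first-order limit on the stability region. Under condition (13), this remains true with a bounded number of backhaul bits per channel coefficient.

Three questions remain open. For antenna ratios below 16, our bounds on the best average gain differ by 0.51 dB, and the two thresholds of Theorem 3 differ by 1.42 dB. Our rule searches over all solutions, and we do not know whether a comparable gain can be found in polynomial time. Finally, several streams per pair lead to Jacobians with repeated entries, to which Lemma 2 does not apply.

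## Appendix: Proof of Lemma 3

Write $h=h(p)$ and $q=p\bar p=c/4$. The derivative $z=\psi'(\rho)$ is the positive root of
$$(1-\rho^2)z^2+2\rho z=c.\tag{14}$$

*Part 1.* Minimize $\phi(a,b)$ subject to $ab=\rho^2\in(0,1)$. The problem is convex in $(\ln a,\ln b)$, and its stationary point is
$$a=\frac\lambda{\lambda+p},\qquad b=\frac\lambda{\lambda+\bar p},\qquad\rho^2=\frac{\lambda^2}{\lambda^2+\lambda+q}.$$
Here $\rho$ increases from $0$ to $1$ as the multiplier $\lambda$ runs over $(0,\infty)$. The minimum value is
$$h+\ln(\lambda+q)-\bar p\ln(\lambda+p)-p\ln(\lambda+\bar p),$$
which tends to $0$ and to $h$ at the two ends. Its derivative with respect to $\rho$ is
$$\frac2\rho\Big(\lambda-\frac{\rho^2}{1-\rho^2}\Big)=\frac{2\lambda q}{\rho(\lambda+q)},$$
and this satisfies (14). The minimum is therefore $\psi(\rho)$. Hence $\phi(a,b)\ge\psi(\sqrt{ab})$ and $\psi(1)=h$. Moreover $\rho\psi'(\rho)$ is increasing, so $\psi$ is convex in $\ln\rho$.

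If $F$ is continuous and $F(e^y)$ is convex, an exchange argument shows that $\sum_kF(a_kb_{\omega(k)})$ is largest when the two sequences are ordered alike. This applies to $F(s)=-\ln(1-s)$ and to $F(s)=\psi(\sqrt s)$. The cross links split into $D$ cyclic shifts. Writing $a_{(k)},b_{(k)}$ for the sorted sequences, we obtain
$$\Phi\ge D\sum_k\phi(a_{(k)},b_{(k)})\ge D\sum_k\psi\big(\sqrt{a_{(k)}b_{(k)}}\big)\ge\Psi.$$

*Part 2.* The function $s(\rho)=\sqrt{c+(1-c)\rho^2}$ is nondecreasing and at most one. Hence
$$(1+\rho)\psi'(\rho)=c\Big(1-\frac{1-s(\rho)}{1+\rho}\Big)^{-1}$$
is nonincreasing. So $\psi$ is a concave function of $\log_2(1+\rho)\in[0,1]$, with end values $0$ and $h$. It lies above its chord, as claimed.

*Part 3.* If the arrays are not unbalanced, use part 2 and $\ln(1+\rho)\ge\rho/(1+\rho)$. Otherwise we may assume by symmetry that $p\le1/17$. We first check that
$$4h^2<c<h.\tag{15}$$
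Since $h\le p\ln(e/p)$ and $p\ln^2(e/p)$ increases on $(0,1/e)$, we have $h^2/p\le(1+\ln17)^2/17<0.87<\bar p$. This is the first inequality.

Next, $h/q=f(p)+f(\bar p)$, where
$$f(y)=\frac{-\ln y}{1-y}=\int_0^\infty\frac{ds}{(s+y)(s+1)}$$
is convex. So $h/q$ is convex and symmetric about $1/2$, and hence nonincreasing on $(0,1/2]$. At $p=1/17$ it equals $\frac{17}{16}\ln17+17\ln\frac{17}{16}>4.04$. This is the second inequality.

By (14), the derivative of $\psi(\rho)-2h\rho/(1+\rho)$ on $[0,1]$ has the sign of the cubic
$$P(\rho)=c(1+\rho)^3-4h\rho(1+\rho)-4h^2(1-\rho).$$
We have $P(-1)<0$ and $P(\rho)\to+\infty$ as $\rho\to\infty$, while (15) gives $P(0)>0>P(1)$. The cubic therefore has exactly one root in $(0,1)$. Thus $\psi(\rho)-2h\rho/(1+\rho)$ first increases and then decreases. It vanishes at $0$ and at $1$, so it is nonnegative on $[0,1]$. ∎
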